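# Accelerating Model-Free Optimization with Stored Cost Samples: The Optimal Exponent of Clock-Free Linear Methods Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free method can save cost evaluations by storing a table of finite differences and refreshing only part of it at each iteration. The entries then have different ages, and it is natural to ask whether Nesterov's acceleration survives. We answer this question for *clock-free linear methods*, in which all coordinates obey the same linear rule, of any finite order, and convergence is required from every initial state. Consider smooth strongly convex costs with condition number $\kappa>7$, and central differences that are refreshed at least once every $T\ge2$ iterations. We prove that, down to the finite-difference error, the best dimension-free worst-case rate is $\exp(-\Theta(1/(T\kappa^{2/3})))$ per iteration. A method with one additional running average attains this rate for every admissible schedule. The lower bound already holds for a known cyclic sweep over $T$ blocks of coordinates, in a dimension that depends on the method. The same class of methods attains the exponent $1/2$ on quadratic costs, and also when the blocks are drawn at random.

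## 1 Introduction

Many problems in learning and control give access only to cost values, so that derivatives must be replaced by finite differences Kiefer and Wolfowitz [1952]. A full gradient estimate in dimension $n$ takes order $n$ samples, which often cannot be collected at once. Carnevale and Notarstefano [2025] therefore store the latest sample along each direction, refresh a few of them per iteration, and move along the gradient estimate formed from the whole table. Related tables appear in incremental and sketched gradient methods Blatt et al. [2007], Hanzely et al. [2018]. Carnevale and Notarstefano prove linear convergence to a neighborhood of the solution for sufficiently small steps. In their Remark 2, they suggest replacing the gradient step by an accelerated method.

If every entry is refreshed within $T$ iterations, the natural target is $O(T\sqrt\kappa)$ iterations per halving of the error Nesterov [2004]. Acceleration is known to be compatible with randomly selected coordinates Nesterov [2012], Lin et al. [2015] and with delayed gradients Gürbüzbalaban et al. [2026]. However, a table whose entries have different ages is not, in general, the gradient at any past iterate. Accelerated cyclic methods rely on an extrapolation of the whole vector once per sweep Beck and Tetruashvili [2013], Lin et al. [2023]. Without such a synchronized step, Kamri et al. [2023] found numerically that a standard accelerated coordinate method loses its acceleration in cyclic order. Sun and Ye [2021] proved a gap between cyclic and random coordinate descent, but their gap concerns the dimension rather than the exponent of $\kappa$.

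We determine how much acceleration is possible without synchronization, among linear methods that treat all coordinates alike. The optimal exponent is $2/3$. First, we add one running average to the two-sample scheme of Carnevale and Notarstefano [2025]. For every essentially cyclic schedule, this improves the dependence on the condition number from $T\kappa$ to $T\kappa^{2/3}$. Second, we show that no clock-free linear method does better in the worst case over dimensions, costs, and initial states. The class allows any finite number of momentum terms, coefficients that depend on the age of a sample, and private counters. Since the lower bound holds for block-cyclic sweeps, it also separates cyclic from random order by a factor of order $\kappa^{1/6}$ for this whole class.

Our proofs use ideas from robust control, in the spirit of Lessard et al. [2016]. Noncausal multipliers and their factorization are due to Zames and Falb [1968]. The link between the absence of a multiplier and a high-dimensional counterexample appears in Kharitenko and Scherer [2023], and Goujaud et al. [2023] use cycles to rule out acceleration of the heavy-ball method. The new step here is an obstruction, caused by aliasing between the blocks, that applies to all multipliers and all methods in the class at once.

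Section 2 describes the problem and the class of methods. Section 3 presents the algorithm and the main results, which are proved in Section 4. The proofs of the auxiliary results are in Appendix A.

**Notation** We write $\mathbb N=\{0,1,\dots\}$. The canonical basis of $\mathbb R^n$ is $d^1,\dots,d^n$, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean. We identify $\mathbb C^T$ with $\mathbb R^{2T}$, with inner product $\langle u,v\rangle=\operatorname{Re}\sum_k\bar u_kv_k$.

## 2 Problem Setup

We study the problem

$$\min_{\theta\in\mathbb R^n}\ell(\theta)\tag{1}$$

under the following condition.

**Assumption 1.** *The function $\ell$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.* □

We denote the minimizer by $\theta_\star$ and set $\kappa:=L/\mu$.

### 2.1 Table of Stored Samples

For an amplitude $\epsilon>0$, let

$$\partial_j^\epsilon\ell(\theta):=\frac{\ell(\theta+\epsilon d^j)-\ell(\theta-\epsilon d^j)}{2\epsilon}.$$

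For $\epsilon=0$, let $\partial_j^0\ell:=\partial_j\ell$ be the exact partial derivative. Assumption 1 gives

$$|\partial_j^\epsilon\ell(\theta)-\partial_j\ell(\theta)|\le L\epsilon/2.\tag{2}$$

Let $x_t$ be the solution estimate at iteration $t$. A selector $s_t^j\in\{0,1\}$ indicates whether direction $j$ is sampled, and the table $z_t\in\mathbb R^n$ evolves as

$$z_{t+1}^j=z_t^j+s_t^j\big(\partial_j^\epsilon\ell(x_t)-z_t^j\big).\tag{3}$$

This is the memory mechanism of Carnevale and Notarstefano [2025] with directions $\pm d^j$, when the two samples of each pair are taken in the same iteration. We adopt their essentially cyclic condition on the selectors.

**Assumption 2.** *For each $j$, every window of $T$ consecutive iterations contains some $t$ with $s_t^j=1$.* □

The *block-cyclic schedule* is the special case in which the coordinates are split into $T$ blocks of equal size, numbered $0,\dots,T-1$, and block $t \bmod T$ is sampled at iteration $t$.

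### 2.2 Clock-Free Linear Methods

**Definition 1.** *A clock-free linear method consists of a finite set $\mathcal A$, a map $F:\mathcal A\times\{0,1\}\to\mathcal A$, an order $m$, and real matrices $A(a,s)$, $B(a)$, $C(a)$ of sizes $m\times m$, $m\times1$, and $1\times m$. Coordinate $j$ has a state $(a_t^j,\xi_t^j)\in\mathcal A\times\mathbb R^m$ and obeys*

$$
\begin{aligned}
x_t^j&=C(a_t^j)\,\xi_t^j,\\
\xi_{t+1}^j&=A(a_t^j,s_t^j)\,\xi_t^j+s_t^j\,B(a_t^j)\,\partial_j^\epsilon\ell(x_t),\\
a_{t+1}^j&=F(a_t^j,s_t^j).
\end{aligned}\tag{4}
$$

*These data may depend on $\mu$, $L$, and $T$, but not on $j$, $n$, or $\ell$. The worst-case rate of the method is the supremum of $\limsup_{t\to\infty}\|x_t-\theta_\star\|^{1/t}$, with $\epsilon=0$, over all dimensions, all costs and schedules satisfying Assumptions 1 and 2, and all initial states.* □

The variable $a_t^j$ can record the age of the last sample or act as a private counter. Since initial states are arbitrary, a method cannot assume that the counters of different coordinates agree.

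#### 2.2.1 Examples of Clock-Free Linear Methods

The update $x_{t+1}=x_t-\gamma z_{t+1}$ of Carnevale and Notarstefano [2025] has the form (4). Its worst-case rate is at least $((\kappa-1)/(\kappa+1))^{1/T}$. Indeed, if all entries are refreshed together every $T$ iterations, it reduces to gradient descent with step $\gamma T$.

The form (4) also covers any constant-coefficient momentum method driven by $z_{t+1}$, including the heavy-ball and Nesterov methods. It further covers block coordinate descent, and the accelerated method of Lin et al. [2015] for strongly convex costs, with the same constant $L$ for every block.

## 3 Doubly Averaged Model-Free Algorithm

### 3.1 Algorithm Design

We supplement the table with a slowly varying weighted average $w_t\in\mathbb R^n$ of its past values:

$$x_{t+1}=x_t-\frac\gamma L\,(z_{t+1}+w_t),\qquad w_{t+1}=w_t+\gamma\beta\,(z_{t+1}-\sigma w_t).\tag{5}$$

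With exact gradients, this structure is known as quasi-hyperbolic momentum Ma and Yarats [2019]. The tuning is what matters here. The choice $(\beta,\sigma)=(1,\kappa^{-1/2})$ has the scaling of Nesterov's method. Algorithm 1 instead uses a smaller $\beta$, which limits the accumulation of errors from old entries in $w_t$.

---

**Algorithm 1** Doubly Averaged Model-Free Algorithm

**Parameters:** $\gamma=1/(28T)$, $\beta=\sigma=\kappa^{-1/3}$

**Initialization:** $x_0,w_0,z_0\in\mathbb R^n$

**for** $t=0,1,\dots$ **do**

1. Set $z_{t+1}^j=\partial_j^\epsilon\ell(x_t)$ if $s_t^j=1$, and $z_{t+1}^j=z_t^j$ otherwise.
2. Set $x_{t+1}=x_t-(\gamma/L)(z_{t+1}+w_t)$.
3. Set $w_{t+1}=w_t+\gamma\beta(z_{t+1}-\sigma w_t)$.

**end for**

---

The average requires $n$ additional numbers in memory and no additional cost samples. Steps 2 and 3 use neither the schedule nor the ages of the entries.

### 3.2 Convergence Properties and Optimality

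**Theorem 1.** *Let Assumptions 1 and 2 hold. For all $\epsilon\ge0$, all initial conditions, and all $t\in\mathbb N$, Algorithm 1 satisfies*

$$\|x_t-\theta_\star\|\le2\kappa^{2/3}\Big(1-\frac1{112\,T\kappa^{2/3}}\Big)^{t/2}R+6\kappa\sqrt n\,\epsilon,$$

*where $R^2:=\|x_0-\theta_\star\|^2+\big(\|w_0\|^2+\|z_0-\nabla\ell(x_0)\|^2\big)/L^2$.* □

The next theorem is our main result.

**Theorem 2.** *Let $T\ge2$, $\kappa>7$, and*

$$r:=\exp\Big(-\frac{23}{T(\kappa-1)^{2/3}}\Big).\tag{6}$$

*For every clock-free linear method, there exist a dimension $n$, a cost satisfying Assumption 1, and an initial state such that, under the block-cyclic schedule and with $\epsilon=0$,*

$$\limsup_{t\to\infty}\|x_t-\theta_\star\|^{1/t}\ge r.\tag{7}$$

*Moreover, there is $\eta>0$, depending only on $\kappa$ and $T$, such that every amplitude $\epsilon\le\eta r^t$ produces the same iterates $x_0,\dots,x_t$.* □

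Theorems 1 and 2 are proved in Sections 4.2 and 4.5. Algorithm 1 is clock-free and linear, so together they give the following characterization.

**Corollary 1.** *For $T\ge2$ and $\kappa>7$, the infimum $\rho_\star$ of the worst-case rates of clock-free linear methods satisfies*

$$\frac1{224\,T\kappa^{2/3}}\le\log\frac1{\rho_\star}\le\frac{23}{T(\kappa-1)^{2/3}}.$$

*The same bounds hold if only the block-cyclic schedule is allowed.* □

For contrast, we show that this barrier cannot be detected on quadratic costs.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\ell$ be quadratic, and let $\epsilon=0$. If Algorithm 1 is run with $(\beta,\sigma)=(1,\kappa^{-1/2})$, then*

$$\limsup_{t\to\infty}\|x_t-\theta_\star\|^{1/t}\le\Big(1-\frac1{112\,T\sqrt\kappa}\Big)^{1/2}.\qquad\square$$

The proof is in Appendix A.3.

**Remark 1.** *There are two other ways to recover the exponent $1/2$. If one of the $T$ blocks is drawn uniformly at each iteration, the method of Lin et al. [2015] has rate $1-1/(T\sqrt\kappa)$ for the expected cost gap. If the coordinates share a clock, they can hold $x_t$ fixed for $T$ iterations and then take one Nesterov step together. Thus, Theorem 2 measures the value of synchronization for linear methods. It is not an oracle lower bound for unrestricted algorithms.* □

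## 4 Analysis

Sections 4.1 and 4.2 show that Algorithm 1 dissipates enough energy to absorb the errors in the table. For the lower bound, Section 4.3 associates a transfer function with an arbitrary method, and Section 4.4 shows that this function admits no Zames–Falb multiplier at rate $r$. Section 4.5 turns the absence of a multiplier into a cost with a slow trajectory.

### 4.1 Dissipation Analysis

Dividing $\ell$, $z_t$, and $w_t$ by $L$, we assume $L=1$ in this subsection and the next. Define

$$\tilde x_t:=x_t-\theta_\star,\qquad g_t:=\nabla\ell(x_t),\qquad e_t:=z_{t+1}-g_t,$$

and

$$
\begin{aligned}
V_t&:=2\big(\ell(x_t)-\ell(\theta_\star)\big)+\frac{\|g_t+w_t\|^2+\|\beta\sigma\tilde x_t-w_t\|^2}{2\beta},\\
W_t&:=\|g_t\|^2+\sigma\|w_t\|^2+\beta\sigma\langle\tilde x_t,g_t\rangle,\\
c_t&:=\langle g_{t+1}-g_t,\,x_{t+1}-x_t\rangle.
\end{aligned}
$$

Cocoercivity of the gradient gives $c_t\ge\|g_{t+1}-g_t\|^2$. The function $V_t$ is related to the energies used for Hessian-driven damping Attouch et al. [2022], Shi et al. [2022].

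**Lemma 1.** *Let Assumption 1 hold with $L=1$. Let $\beta,\sigma\in(0,1]$, $\beta\sigma^2\le\mu$, and $0<\gamma\le1/28$. Along (5), with an arbitrary sequence $z_t$, we have $\beta\sigma V_t\le2W_t$ and*

$$V_{t+1}-V_t\le-\frac{3\gamma}4W_t-\frac{c_t}{2\gamma\beta}+\gamma\|e_t\|\big(\|g_t\|+3\|w_t\|+2\beta\sigma\|\tilde x_t\|\big)+\frac{5\gamma}{4\beta}\|e_t\|^2.\quad\square\tag{8}$$

The proof is in Appendix A.1. The next lemma charges the table errors to the gradient increments, by a summation argument familiar from asynchronous optimization Feyzmahdavian and Johansson [2023].

**Lemma 2.** *Let Assumptions 1 and 2 hold with $L=1$, and let $z_t$ obey (3). Suppose that a real sequence $U_t$ satisfies*

$$U_{t+1}\le(1-\delta)U_t-b_1\|g_{t+1}-g_t\|^2+b_2\|e_t\|^2,$$

*where $0<\delta\le1/(2T)$ and $0<4T^2b_2\le b_1$. Then*

$$U_t\le(1-\delta)^t\big(U_0+4Tb_2\|z_0-g_0\|^2\big)+\frac{b_2n\epsilon^2}{2\delta}.\qquad\square$$

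The proof is in Appendix A.2.

### 4.2 Proof of Theorem 1

Here $\beta=\sigma$ and $\mu=\sigma^3$. Strong convexity gives $\sigma^5\|\tilde x_t\|^2\le\sigma^2\langle\tilde x_t,g_t\rangle$. By the Cauchy–Schwarz inequality,

$$\|e_t\|\big(\|g_t\|+3\|w_t\|+2\sigma^2\|\tilde x_t\|\big)\le\|e_t\|\sqrt{14W_t/\sigma}\le\frac{W_t}4+\frac{14}\sigma\|e_t\|^2.$$

Hence, Lemma 1 yields

$$V_{t+1}\le\Big(1-\frac{\gamma\sigma^2}4\Big)V_t-\frac{\|g_{t+1}-g_t\|^2}{2\gamma\sigma}+\frac{16\gamma}\sigma\|e_t\|^2.$$

Since $\gamma T=1/28$, Lemma 2 applies with $\delta=\gamma\sigma^2/4=1/(112\,T\kappa^{2/3})$. It gives

$$V_t\le(1-\delta)^t\Big(V_0+\frac3\sigma\|z_0-g_0\|^2\Big)+32\kappa n\epsilon^2.$$

Smoothness gives $V_0\le(3\|\tilde x_0\|^2+2\|w_0\|^2)/\sigma$, and strong convexity gives $\|\tilde x_t\|^2\le\kappa V_t$. Therefore,

$$\|\tilde x_t\|^2\le3\kappa^{4/3}(1-\delta)^tR^2+32\kappa^2n\epsilon^2.$$

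Taking square roots completes the proof. □

### 4.3 Frequency-Domain Interpretation

For the rest of Section 4, fix a clock-free linear method, and let $T$, $\kappa$, and $r$ be as in Theorem 2. Rescaling $\ell$ and $B$ by reciprocal factors leaves the iterates unchanged, so we may assume

$$L-\mu=1,\qquad 1/\mu=\kappa-1.$$

Consider the selector that equals one exactly at the multiples of $T$. Since $\mathcal A$ is finite, the last equation of (4) has a periodic solution $(\hat a_t)_{t\in\mathbb Z}$, with period $NT$ for some $N\ge1$. We say that a coordinate has *phase* $j\in\{0,\dots,NT-1\}$ if it belongs to block $j\bmod T$ and its discrete state at time $t$ is $\hat a_{t-j}$.

Suppose that a coordinate of phase $j$, whose position is $x_t$, receives the value $\mu x_t+q_t$ whenever it is sampled. Regard $q_t$ as an external input. If $\xi_{t_0}=0$, linearity gives

$$x_t=-\sum_{t_0\le s<t}h(t-j,s-j)\,q_s.\tag{9}$$

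The kernel $h$ does not depend on $j$ or $t_0$. It vanishes unless $s<t$ and $T$ divides $s$, and it satisfies $h(t+NT,s+NT)=h(t,s)$. With $\omega:=e^{2\pi\mathrm i/T}$, define

$$h_{\rm av}(l):=\frac1N\sum_{i=0}^{N-1}h(iT+l,iT),\qquad H(\zeta):=\frac1{2T}\sum_{l\ge1}h_{\rm av}(l)(r\zeta)^{-l}.$$

**Lemma 3.** *Run the method on $\ell(\theta)=\frac\mu2\|\theta-\mathbf 1/\mu\|^2$ in $\mathbb R^{NT}$, with one coordinate of each phase and all $\xi_0^j=0$. If (7) fails for this trajectory, then $|h(t,s)|\le C_0\rho^{t-s}$ for some $C_0$ and some $\rho\in(0,r)$. Moreover, $H$ has real coefficients, is analytic on a neighborhood of $\{|\zeta|\ge1\}\cup\{\infty\}$, and satisfies*

$$H(\infty)=0,\qquad H(1/r)=\frac{\kappa-1}2,\qquad H(\omega^k/r)=0\quad(1\le k<T).\qquad\square\tag{10}$$

The proof is in Appendix A.4.

### 4.4 Multiplier Analysis

**Lemma 4.** *Let $H$ have the properties in Lemma 3. There is no Laurent polynomial*

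$$M(\zeta)=1-\sum_{|\tau|\le K}\pi_\tau\zeta^\tau,\qquad\pi_\tau\ge0,\quad\sum_\tau\pi_\tau<1,$$

*such that*

$$\operatorname{Re}\sum_{k=0}^{T-1}\bar v_k\,M(\zeta\omega^k)\big(v_k+H(\zeta\omega^k)\,\mathbf 1^\top v\big)\ge0\tag{11}$$

*for all $|\zeta|=1$ and all $v\in\mathbb C^T$.* □

The proof is in Appendix A.5. The factor $\mathbf 1^\top v$ expresses aliasing: a coordinate sampled once per sweep cannot distinguish the frequencies $\zeta\omega^k$, and responds to the sum of their amplitudes.

### 4.5 Proof of Theorem 2

If the quadratic of Lemma 3 satisfies (7), we are done, because central differences are exact on quadratics. We may therefore use the conclusions of Lemmas 3 and 4.

**Step 1: Elementary signals.** Fix $|\zeta|=1$ and a unit vector $v\in\mathbb C^T$. For $t\in\mathbb Z$, define $q_t,y_t\in\mathbb C^T$, with one complex entry per block $b$, by

$$q_t^b:=\frac{r^t}{\sqrt T}\sum_kv_k(\zeta\omega^k)^{t-b},\qquad y_t^b:=-\sum_{\substack{s<t\\ s\equiv b\ (\mathrm{mod}\ T)}}h_{\rm av}(t-s)\,q_s^b.\tag{12}$$

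The series converges because $\rho<r$. For $s\equiv b$, we have $q_s^b=r^s\zeta^{s-b}\,\mathbf 1^\top v/\sqrt T$. Writing the indicator of $s\equiv b$ as $T^{-1}\sum_k\omega^{k(s-b)}$, we obtain

$$y_t^b=-\frac{2r^t}{\sqrt T}\,(\mathbf 1^\top v)\sum_kH(\zeta\omega^k)(\zeta\omega^k)^{t-b}.$$

The vectors $(\omega^{-kb})_b$ are mutually orthogonal. Hence, $\|q_t\|=r^t$ and

$$\langle q_t,\,y_s-2q_s\rangle=r^{t+s}\,\Gamma_{\zeta,v}(s-t),\tag{13}$$

where

$$\Gamma_{\zeta,v}(\tau):=-2\operatorname{Re}\sum_k\bar v_k(\zeta\omega^k)^\tau\big(v_k+H(\zeta\omega^k)\,\mathbf 1^\top v\big).$$

These numbers are bounded in absolute value by a constant $\Gamma_{\max}$, uniformly in $\zeta$, $v$, and $\tau$.

**Step 2: Separation.** Set

$$\chi_\tau:=\frac{r^\tau+r^{-\tau}}2,\qquad\vartheta:=\chi_1^{-1/2}\in(0,1).$$

Choose $K\ge1$ such that $\vartheta\chi_K\ge\Gamma_{\max}+1$. Consider the convex hull in $\mathbb R^{2K+1}$ of the vectors

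$$\big(\Gamma_{\zeta,v}(0)-\vartheta\,\Gamma_{\zeta,v}(\tau)\big)_{|\tau|\le K}.$$

Suppose that it does not meet the open positive orthant. The separation theorem then gives a probability vector $(\lambda_\tau)$ whose inner product with each of these vectors is nonpositive. This is (11) with $\pi_\tau=\vartheta\lambda_\tau$, which contradicts Lemma 4.

Consequently, some convex combination $\Gamma$ of finitely many functions $\Gamma_{\zeta,v}$, say $J$ of them, satisfies

$$\Gamma(0)>\vartheta\,\Gamma(\tau)\qquad(|\tau|\le K).$$

The case $\tau=0$ shows that $c:=\Gamma(0)+1>1$. Moreover,

$$\Gamma(\tau)+1\le\vartheta\chi_\tau c\qquad\text{for all }\tau\ne0.\tag{14}$$

For $1\le|\tau|\le K$, this follows from $\Gamma(\tau)+1\le c/\vartheta=\vartheta\chi_1c$. For $|\tau|>K$, it follows from the choice of $K$.

Multiply the $J$ pairs of signals by the square roots of their weights, and concatenate them. This gives $q_t,y_t\in\mathbb R^{2JT}$, with $2J$ real coordinates per block. They satisfy $\|q_t\|=r^t$, the convolution relation in (12), and (13) with $\Gamma$ in place of $\Gamma_{\zeta,v}$.

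**Step 3: A convex interpolant.** Let $p_t:=y_t-q_t$. By (13), (14), and $\langle q_t,q_s\rangle\le r^{t+s}$,

$$\langle q_s,p_s\rangle=c\,r^{2s},\qquad\langle q_t,p_s\rangle\le\frac{\vartheta c}2\big(r^{2t}+r^{2s}\big)\quad(t\ne s).\tag{15}$$

Define the finite convex function

$$\psi(p):=\sup_{t\in\mathbb N}\Big\{\langle q_t,p\rangle-\frac c2r^{2t}\Big\}.$$

Letting $t\to\infty$ shows that $\psi\ge0=\psi(0)$.

Set $\eta:=(1-\vartheta)/4$, fix $s\in\mathbb N$, and let $\|p-p_s\|\le\eta r^s$. By (15), the term with index $t\ne s$ minus the term with index $s$ is at most

$$-\frac{(1-\vartheta)c}2\big(r^{2t}+r^{2s}\big)+\eta r^s\big(r^t+r^s\big)\le0.$$

Thus, $q_s\in\partial\psi(p)$. Consider the Moreau envelope

$$\phi(y):=\min_p\Big\{\psi(p)+\frac12\|y-p\|^2\Big\}.$$

It is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\phi(p+q)=q$ whenever $q\in\partial\psi(p)$. It follows that $\nabla\phi(0)=0$ and

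$$\nabla\phi(y)=q_s\qquad\text{whenever }\|y-y_s\|\le\eta r^s,\ s\in\mathbb N.\tag{16}$$

**Step 4: The cost and the initial state.** Let $n=2JTN$, and write $\theta=(\theta^{(0)},\dots,\theta^{(N-1)})$ with $\theta^{(i)}\in\mathbb R^{2JT}$. Give phase $b+iT$ to the coordinates of block $b$ in copy $i$. Define

$$\ell(\theta):=\frac\mu2\|\theta\|^2+N\phi\Big(\frac1N\sum_i\theta^{(i)}\Big).$$

This cost satisfies Assumption 1 with $L=\mu+1$, and $\theta_\star=0$. Its gradient with respect to copy $i$ is $\mu\theta^{(i)}$ plus $\nabla\phi$ evaluated at the mean of the copies.

First, drive every copy with the external input $q_t$, as in Section 4.3. For a coordinate of phase $j$ with scalar input $q_s$, we claim that some state $\xi_0$ produces the output

$$x_t=-\sum_{s<t}h(t-j,s-j)\,q_s\qquad(t\in\mathbb N),\tag{17}$$

where the sum includes all negative $s$. To see this, start from the zero state at time $t_0<0$. By (9), the state reached at time zero has the free response $-\sum_{t_0\le s<0}h(t-j,s-j)q_s$. These responses converge pointwise as $t_0\to-\infty$. Free responses form a finite-dimensional space of sequences, and such a space is closed under pointwise limits. The claim follows.

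Choose these initial states. Averaging (17) over the $N$ copies gives the convolution in (12), so the mean of the copies is $y_t$. By (16), the gradient of $\ell$ at $x_t$, with respect to copy $i$, is $\mu x_t^{(i)}+q_t$. By induction on $t$, the externally driven trajectory is therefore the trajectory of the method on $\ell$. It satisfies

$$\|x_t-\theta_\star\|\ge\|y_t\|\ge\|\nabla\phi(y_t)\|=r^t,$$

which proves (7).

Finally, let $\epsilon\le\eta r^t$ and $s\le t$. By (16), $\ell$ is quadratic on each segment $[x_s-\epsilon d^j,x_s+\epsilon d^j]$. All central differences at $x_s$ are then exact, so the iterates up to time $t$ are unchanged. □

**Remark 2.** *The state $\xi_0$ in Step 4 can be taken in the span of the states reached from zero. It is therefore a state that the method itself reaches after some finite sequence of earlier inputs.* □

## 5 Conclusions

For clock-free linear methods driven by stored central differences, the optimal dependence on the condition number is $\kappa^{2/3}$. One additional average attains it under every essentially cyclic schedule. No increase in the order of the method improves the worst-case exponent, even for a known block-cyclic schedule. We have not optimized the numerical constants.

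The upper bound requires the two samples of each difference to be taken together. The lower bound allows the block size and the initial state to depend on the method. We leave open the optimal rates for unpaired samples, for blocks consisting of a single coordinate, for a prescribed initialization, and for nonlinear update rules.

## A Technical Appendices

### A.1 Proof of Lemma 1

We omit the index $t$, write $z:=z_{t+1}=g+e$ and $f:=\ell(x)-\ell(\theta_\star)$, and denote increments by $\Delta$. Since $\beta\sigma^2\le\mu$ and $f+\frac\mu2\|\tilde x\|^2\le\langle\tilde x,g\rangle$,

$$\beta\sigma V\le2\beta\sigma f+\beta^2\sigma^3\|\tilde x\|^2+\sigma\|g\|^2+2\sigma\|w\|^2\le2W.$$

Set $u:=\beta\sigma\tilde x-w$. By (5), we have $g+w=-\Delta x/\gamma-e$ and $\Delta u=-\gamma\beta(1+\sigma)z$. Convexity gives $\Delta f\le\langle g+\Delta g,\Delta x\rangle$. Expanding the squares and using $\|\Delta g\|^2\le c$, we obtain

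$$
\begin{aligned}
2\Delta f&\le-2\gamma\langle g,z+w\rangle+2c,\\
\frac{\Delta\|g+w\|^2}{2\beta}&\le\gamma\langle g+w,z-\sigma w\rangle-\frac c{\gamma\beta}-\frac{\langle e,\Delta g\rangle}\beta+\frac c\beta+\gamma^2\|z-\sigma w\|^2,\\
\frac{\Delta\|u\|^2}{2\beta}&\le-\gamma(1+\sigma)\langle u,z\rangle+2\gamma^2\|z\|^2.
\end{aligned}
$$

When the first terms of the three right-hand sides are added, the products $\langle g,w\rangle$ cancel. Their sum, divided by $\gamma$, equals

$$-\|g\|^2-\sigma\|w\|^2-(1+\sigma)\beta\sigma\langle\tilde x,g\rangle+\big\langle e,\,-g+(2+\sigma)w-(1+\sigma)\beta\sigma\tilde x\big\rangle.$$

This is at most $-W+\|e\|(\|g\|+3\|w\|+2\beta\sigma\|\tilde x\|)$.

The terms containing $\gamma^2$ add up to at most

$$\gamma^2\big(7\|g\|^2+7\|e\|^2+3\sigma^2\|w\|^2\big)\le\frac\gamma4\big(W+\|e\|^2\big).$$

Finally, $|\langle e,\Delta g\rangle|\le\gamma\|e\|^2+c/(4\gamma)$, so the remaining terms add up to at most

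$$\frac c{\gamma\beta}\Big(-1+3\gamma+\frac14\Big)+\frac\gamma\beta\|e\|^2\le-\frac c{2\gamma\beta}+\frac\gamma\beta\|e\|^2.$$

The three bounds together give (8). □

### A.2 Proof of Lemma 2

Let $\tau_j(t)$ be the last time in $[0,t]$ at which direction $j$ was sampled. If there is no such time, set $\tau_j(t)=0$; by Assumption 2, this can happen only for $t<T$. In both cases, $t-\tau_j(t)<T$. Decompose

$$e_t^j=\big(g_{\tau_j(t)}^j-g_t^j\big)+\big(z_{t+1}^j-g_{\tau_j(t)}^j\big).$$

The first term is a sum of fewer than $T$ increments. The second is either bounded by $\epsilon/2$ in absolute value, by (2), or equal to $z_0^j-g_0^j$. Applying the Cauchy–Schwarz inequality and summing over $j$ gives

$$\|e_t\|^2\le2T\sum_{i=\max\{0,t-T\}}^{t-1}\|g_{i+1}-g_i\|^2+\frac{n\epsilon^2}2+2\|z_0-g_0\|^2\,1_{\{t<T\}}.$$

Insert this bound and unroll the recursion for $U_t$. Since $(1-\delta)^T\ge1/2$, the total coefficient of $\|g_{i+1}-g_i\|^2$ is at most

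$$(1-\delta)^{t-1-i}\big(-b_1+4T^2b_2\big)\le0.$$

The terms containing $\epsilon$ sum to at most $b_2n\epsilon^2/(2\delta)$. The initialization terms sum to at most $4Tb_2(1-\delta)^t\|z_0-g_0\|^2$. □

### A.3 Proof of Proposition 1

Normalize $L=1$, so that $\mu=\sigma^2$. In an orthonormal eigenbasis of the Hessian, (5) splits into scalar recursions that are coupled only through $e_t$. Lemma 1 applies to each of them.

For an eigenvalue $\lambda\in[\sigma^2,1]$, we have

$$g=\lambda\tilde x,\qquad c=\lambda(\Delta x)^2,\qquad|w|\le|\Delta x|/\gamma+|g|+|e|.$$

Young's inequality then gives

$$
\begin{aligned}
|e|\big(|g|+3|w|+2\sigma|\tilde x|\big)&\le|e|\big(4|g|+3|e|+3|\Delta x|/\gamma+2\sigma|\tilde x|\big)\\
&\le\frac W4+\frac c{4\gamma^2}+\frac{32e^2}\lambda.
\end{aligned}
$$

Hence, $\Delta V\le-\gamma\sigma V/4-c/(4\gamma)+34\gamma e^2/\lambda$.

Multiply by $\lambda$, use $\lambda c=(\Delta g)^2$, and let $U_t$ be the sum of $\lambda V_t$ over the eigendirections. We obtain

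$$U_{t+1}\le\Big(1-\frac{\gamma\sigma}4\Big)U_t-\frac{\|g_{t+1}-g_t\|^2}{4\gamma}+34\gamma\|e_t\|^2.$$

Lemma 2 applies because $544\gamma^2T^2\le1$. The claim follows from $U_t\ge\mu^2\|\tilde x_t\|^2$. □

### A.4 Proof of Lemma 3

For this cost, the input in (9) is $q_s=-1$. Put $S_{t_0}(t):=\sum_{t_0\le s<t}h(t,s)$. At time $t$, the coordinate of phase $j$ equals $S_{-j}(t-j)$. Since (7) fails and $h$ is periodic, there are $C_1$ and $\rho\in(0,r)$ such that

$$|S_{t_0}(t)-1/\mu|\le C_1\rho^{t-t_0}\qquad\text{for all integers }t\ge t_0.$$

The identity $h(t,s)=S_s(t)-S_{s+1}(t)$, valid for $s<t$, gives the bound on $h$. The analyticity of $H$ and the value $H(\infty)=0$ follow.

Letting $t_0\to-\infty$ gives $\sum_sh(t,s)=1/\mu$ for every $t$. By periodicity, for each residue $b$ modulo $T$,

$$\sum_{l\equiv b}h_{\rm av}(l)=\frac1N\sum_{\substack{0\le t<NT\\ t\equiv b}}\ \sum_sh(t,s)=\frac1\mu.$$

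Therefore, $H(\omega^k/r)=\frac1{2T\mu}\sum_b\omega^{-kb}$, which proves (10). □

### A.5 Proof of Lemma 4

Suppose that $M$ exists. We use the following form of Harnack's inequality. If $\Phi$ is analytic in the unit disc and $\operatorname{Re}\Phi\ge0$, then

$$\frac{1-u}{1+u}\operatorname{Re}\Phi(u)\quad\text{is nonincreasing for }u\in[0,1).\tag{18}$$

Set

$$\hat\kappa:=\frac{\kappa-1}2>3,\qquad\nu_0:=\log\frac1r,\qquad\nu_1:=\frac{\log3}T,\qquad\zeta_0:=e^{\nu_0},\qquad\zeta_1:=e^{\nu_1}.$$

**Step 1: Factorization.** We need the Wiener–Hopf factorization of a random walk [Feller, 1971, Ch. XII], for which we include a proof.

Write $\pi:=1-M$. For a Laurent polynomial, let $[\cdot]_+$ retain the positive powers, and let $[\cdot]_-$ retain the others. Starting from $X_0=Y_0=0$, define

$$X_{i+1}:=[\pi+X_iY_i]_-,\qquad Y_{i+1}:=[\pi+X_iY_i]_+.$$

All coefficients are nonnegative and nondecreasing in $i$, and all powers stay in $[-K,K]$. At $\zeta=1$,

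$$X_{i+1}+Y_{i+1}=\pi+X_iY_i\le\pi+X_{i+1}Y_{i+1},$$

so that $(1-X_{i+1}(1))(1-Y_{i+1}(1))\ge1-\pi(1)>0$. If $X_i(1),Y_i(1)<1$, then $X_{i+1}(1)+Y_{i+1}(1)<2$, so both factors are positive. By induction, $X_i(1),Y_i(1)\le\pi(1)<1$ for all $i$.

The sequences therefore converge, and their limits satisfy $M=(1-X)(1-Y)$. After normalizing the constant term, $M(\zeta)$ is a positive multiple of $P(\zeta)Q(1/\zeta)$, where both $P$ and $Q$ have the form

$$1-\sum_{l=1}^K\alpha_l\zeta^{-l},\qquad\alpha_l\ge0,\quad\sum_l\alpha_l<1.\tag{19}$$

Neither function vanishes on $|\zeta|\ge1$ or at infinity.

**Step 2: Positivity outside the circle.** A subscript $k$ on a function denotes its value at $\zeta\omega^k$. Put $\Pi_k:=P_k\overline{Q_k}$. On the unit circle, (11) becomes

$$\operatorname{Re}\sum_k\bar v_k\,\Pi_k\big(v_k+H_k\,\mathbf 1^\top v\big)\ge0\qquad(v\in\mathbb C^T).\tag{20}$$

The substitution $v_k=u_k/Q_k$ turns (20) into $\operatorname{Re}(u^*\Psi(\zeta)u)\ge0$, where

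$$\Psi_{kl}:=P_k(\delta_{kl}+H_k)/Q_l$$

and $\delta_{kl}$ is the Kronecker symbol. The matrix $\Psi$ is analytic on $|\zeta|\ge1$ and at infinity. By the minimum principle for harmonic functions, (20) holds for every $|\zeta|\ge1$.

Similarly, $\operatorname{Re}M>0$ on the circle implies $\operatorname{Re}(P/Q)>0$ on $|\zeta|\ge1$. Hence, $\operatorname{Re}\Pi_k>0$ there.

**Step 3: A bound on $H(\zeta_1)$.** Let $G(\zeta):=\sum_kH_k$. This is an analytic function of $\zeta^{-T}$ in the unit disc, and it is real for real $\zeta$. By (10), $G(\infty)=0$ and $G(\zeta_0)=\hat\kappa$.

Taking $v_k=H_k$ in (20) gives

$$\operatorname{Re}\Big[(1+G)\sum_k\Pi_k|H_k|^2\Big]\ge0.$$

Thus, $1+G$ takes no negative real value. It is nonconstant, so the open mapping theorem shows that it does not vanish on $|\zeta|>1$. As in the gain-margin argument of Tannenbaum [1980], we pass to its principal square root, which has positive real part. By (18),

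$$1+G(\zeta)\le\Big(\frac{\zeta^T+1}{\zeta^T-1}\Big)^2\qquad\text{for real }\zeta>1.$$

In particular, $G(\zeta)\le3$ for $\zeta\ge\zeta_1$. Since $G(\zeta_0)>3$, we conclude that

$$\Lambda:=\nu_1/\nu_0>1.$$

Now take $\zeta=\zeta_1$. By conjugation symmetry, $S:=\sum_k1/\Pi_k$ is real, and $S\ge1/\Pi_0>0$. Choose

$$v_k:=\delta_{k0}-\frac2{S\,\overline{\Pi_k}}.$$

Direct calculation gives

$$\mathbf 1^\top v=-1,\qquad\operatorname{Re}\sum_k\Pi_k|v_k|^2=\Pi_0,\qquad\sum_k\bar v_k\Pi_kH_k=\Pi_0H_0-\frac{2G}S.$$

Therefore, (20) yields

$$H(\zeta_1)\le1+\frac{2G(\zeta_1)}{S\,\Pi_0}\le7.\tag{21}$$

**Step 4: Comparison of the factors.** A function of the form (19) satisfies

$$P(e^\nu)=P(1)+\sum_l\alpha_l\big(1-e^{-l\nu}\big),\qquad P(1)>0.$$

It is concave in real $\nu\ge0$, so

$$P(\zeta_0)\ge P(\zeta_1)/\Lambda.\tag{22}$$

For $\nu=\nu_0+2\pi\mathrm i/T$, we have $\operatorname{Re}\nu>0$ and $|\nu|\le6\nu_1$. Hence,

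$$|1-e^{-l\nu}|\le\min\{2,6l\nu_1\}\le8\big(1-e^{-l\nu_1}\big).$$

The last inequality follows from concavity, monotonicity, and $8(1-e^{-1/3})>2$. Consequently,

$$|P(\zeta_0\omega)|\le8P(\zeta_1),\qquad|Q(\zeta_0\omega)|\le8Q(\zeta_1).\tag{23}$$

**Step 5: The contradiction.** The function $\Psi_{00}=(1+H)P/Q$ has nonnegative real part. Apply (18) in the variable $1/\zeta$, and note that $\tanh(\nu_1/2)/\tanh(\nu_0/2)\le\Lambda$. Together with (21), this gives

$$(1+\hat\kappa)\frac{P(\zeta_0)}{Q(\zeta_0)}\le8\Lambda\,\frac{P(\zeta_1)}{Q(\zeta_1)}.\tag{24}$$

Next, take $\zeta=\zeta_0$ in (20), with a real vector $v$ supported on the indices $0$ and $1$. This is where $T\ge2$ is needed. By (10), $H_0=\hat\kappa$ and $H_1=0$, so

$$(1+\hat\kappa)\Pi_0v_0^2+\hat\kappa\,\Pi_0v_0v_1+(\operatorname{Re}\Pi_1)v_1^2\ge0.$$

The discriminant of this quadratic form is nonpositive. Using (23), we obtain

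$$\hat\kappa^2P(\zeta_0)Q(\zeta_0)\le256\,(1+\hat\kappa)P(\zeta_1)Q(\zeta_1).\tag{25}$$

Multiplying (24) and (25) eliminates $Q$ and gives

$$\hat\kappa^2P(\zeta_0)^2\le2048\,\Lambda\,P(\zeta_1)^2.$$

By (22), $\hat\kappa^2\le2048\,\Lambda^3$. Equivalently,

$$\log\frac1r\le\frac{8192^{1/3}\log3}{T(\kappa-1)^{2/3}}<\frac{23}{T(\kappa-1)^{2/3}},$$

which contradicts (6). □
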